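\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\QED}{{\em Q.E.D.}}
\begin{document}
\title{The number of additions required by multiplication-minimal nested Discrete Fourier Transform algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines what it costs in additions to compute the $N$-point DFT with Winograd's minimal number of multiplications. The algorithms considered are nested: they consist of additions and one layer of multiplications by complex constants, and every multiplier other than $\pm1$ is counted. The cost is $N\lambda(N)^{1+o(1)}$, where $\lambda$ is Carmichael's function. For the best sizes this is $N(\log N)^{\Theta(\log\log\log N)}$, so no infinite class of minimal nested algorithms is fast. A few spare multiplications do not help. For $N$ a power of 2 the minimum is just below $2N$, and the best nested algorithm with at most $2N+N^{1/2-\epsilon}$ multiplications still requires $\Theta(N^2\log N)$ additions, more than the DFT definition formula. The proof places the multiplications of such an algorithm on an algebraic curve and counts points of the curve modulo primes. No unproved hypothesis is used.
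\end{abstract}

\section{Introduction}

Winograd showed that $O(N)$ multiplications suffice for the $N$-point Discrete Fourier Transform (DFT), and the exact minimum is known for every size \cite{wino,afw}. The known algorithms attaining it evaluate polynomials at many integer points, which takes very many additions. Stasi\'nski \cite{stas} avoids this by choosing sizes for which the greatest irreducible polynomial product in the DFT has a small size $M_{max}$, and by giving up the minimum. Under a hypothesis on the density of certain primes he obtains $O(N\log\log N)$ multiplications, or fewer, with $O(N\log N)$ additions. The largest of his practical algorithms that meets the minimum has $N=504$. Did the minimum have to be given up? Or could better sizes, better algorithms, or a few spare multiplications make it compatible with speed?

General lower bounds cannot decide this. Morgenstern's bound is $\Omega(N\log N)$ and assumes bounded multipliers \cite{morg}. Without that assumption it fails \cite{openai}, and by results of OpenAI and Alman the total number of operations is of order $N\sqrt{\log N}$, see \cite[section 14.3]{ye}. Closer to the question is the theorem of Winograd and de Groote that an exactly minimal algorithm for one product in a field is an interpolation algorithm \cite{winofield,groote}; see \cite{spiizer} for recent classifications. It makes a large additive cost plausible, but no proof of such a cost for the DFT seems to have been given. Moreover, spare multiplications allow other algorithms, such as interpolation on curves \cite{chud}.

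In this paper the question is answered for nested algorithms, the form used by Winograd, section \ref{nest}. Let $A_s(N)$ be the least number of additions of a nested algorithm with at most $s$ multiplications above the minimum. Let $\lambda=\lambda(N)$ be the exponent of the group of units modulo $N$, so that $M_{max}=\varphi(\lambda)$, section \ref{blocks}. It is shown that for every $N\ge3$
\begin{equation}\label{main}
\frac{c\,N M_{max}}{(\log\log N)^4}\le A_0(N)\le C\,N M_{max}\log(2M_{max}),
\end{equation}
with absolute constants $c,C>0$. The upper bound comes from the algorithm of section \ref{algo}. Spare multiplications are treated in section \ref{spare}, for $N\not\equiv2\pmod4$. For these sizes $A_s(N)=\Omega(M_{max}^2/(s+1))$. If also the prime factors of $N$ are bounded, then
\[
A_s(N)=\Theta(N^2\log N)\qquad\text{for all } 0\le s\le N^{1/2-\epsilon}.
\]
The longer proofs are in Appendix A, and examples are in Appendix B.

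\section{Nesting}\label{nest}

Let $N\ge3$, $\zeta=\exp(-2\pi\sqrt{-1}/N)$ and $F=(\zeta^{uv})_{u,v\in\Z/N}$. A step of an algorithm is an addition, a subtraction, or a multiplication by a complex constant. Subtractions are counted as additions. Sign changes are free. Every other multiplication is counted, including those by $\sqrt{-1}$ and by rational numbers. An integer multiple can of course be formed by additions instead.

An algorithm is \emph{nested} if no multiplication is applied to a quantity depending on the result of another one. A nested algorithm with $M$ multiplications gives
\begin{equation}\label{EHD}
F=R+E\cdot H\cdot D,
\end{equation}
where $R,E,D$ are integer matrices and $H$ is a diagonal $M\times M$ matrix. The multipliers in $H$ are unrestricted. The number of additions is denoted by $A$. Note that $A\ge N-1$, as an output depends on all inputs.

\section{Winograd's decomposition of the DFT}\label{blocks}

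Let $U_d$ be the group of units modulo $d$. An element $a\in U_N$ acts on data by moving sample $v$ to position $av$. It also acts on $\Q(\zeta)$ by $\zeta\mapsto\zeta^a$, and this automorphism turns $F$ into the matrix product $Fa$. By the normal basis theorem there is a $\Q$-linear functional $\ell_0:\Q(\zeta)\to\Q$ such that every other one is $\ell_0\circ z$ with $z\in\Q[U_N]$. Apply functionals to matrices entry by entry, and put $F_0=\ell_0(F)$. Then
\begin{equation}\label{slice}
(\ell_0\circ z)(F)=F_0z .
\end{equation}
As $F$ is a complex combination of these matrices, $F\in F_0\,\mathbb C[U_N]$. In particular $F_0$ is invertible.

The positions of additive order $d$ form an orbit, which is identified with $U_d$. Let $V\subset\Q^N$ consist of the vectors with sum zero on every orbit. As a $U_N$-module, $V$ is a direct sum of simple \emph{blocks}. There is one block for each $d\mid N$ and each nontrivial cyclic quotient $Q$ of $U_d$. It is the cyclotomic field of order $|Q|$, of dimension $\varphi(|Q|)$. The greatest dimension is $M_{max}=\varphi(\lambda)$.

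Let $\mathcal I\subset\Q[U_N]$ consist of the elements with coefficient sum zero. It is a product of fields, and its unit acts as the identity on $V$. For $z\in\mathcal I$ the functional $\ell_0\circ z$ vanishes on $\Q$. Extend it to $\mathbb C$ through a fixed $\Q$-linear projection onto $\Q(\zeta)$, and apply it to (\ref{EHD}). By (\ref{slice}),
\begin{equation}\label{bil}
zx=\sum_{i=1}^M c_i(z)\,g_i(x)\,e_i\qquad(z\in\mathcal I,\ x\in V).
\end{equation}
Here $c_i$ are rational linear forms, $g_i$ are the rows of $D$ restricted to $V$, and $e_i$ are the columns of $F_0^{-1}E$ projected to $V$. Transposition gives an identity of the same kind for the dual module $V^*$, with $g_i$ and $e_i$ exchanged.

\section{A minimal algorithm}\label{algo}

Choose $\ell_0$, and a functional $\ell_1$ with $\ell_1(1)=1$, so that $F_0$ and $R=\ell_1(F)$ are integer matrices. Explicit choices are made in Appendix A. Then $F-R=F_0\theta$ with $\theta\in\mathbb C[U_N]$. The coefficients of $\theta$ sum to zero, because column 0 of $F-R$ vanishes. On the orbit $U_d$, therefore,
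\[
y^T\theta x=\sum_{\chi\ne1}\frac{\chi(\theta)}{|U_d|}\Big(\sum_u x(u)\chi(u)\Big)\Big(\sum_u y(u)\bar\chi(u)\Big),
\]
where $\chi$ runs over characters of $U_d$. For a cyclic quotient $\iota:U_d\to Q=\Z/|Q|$, let $x_Q$ and $y_Q$ be the residues of $\sum x(u)Z^{\iota(u)}$ and $\sum y(u)Z^{-\iota(u)}$ modulo the cyclotomic polynomial $\Phi_{|Q|}(Z)$. The characters with the same kernel as $\iota$ contribute a linear functional of the product $x_Qy_Q$, whose degree is at most $2\varphi(|Q|)-2$. By interpolation their contribution is
\[
\sum_{t=1}^{2\varphi(|Q|)-1}h_{Q,t}\,x_Q(t)\,y_Q(t)
\]
with constants $h_{Q,t}$. This gives the following form of Winograd's method.
\begin{quote}
{\bf Algorithm 1:}

Task: Compute $Fx$.

1. For every block compute the residue $x_Q$.

2. Evaluate it at $t=1,\dots,2\varphi(|Q|)-1$.

3. Multiply the values by $h_{Q,t}$.

4. Apply the transpose of the map $y\mapsto(y_Q(t))$. The result is $\theta x$.

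5. Compute $F_0\theta x+Rx$.
\end{quote}

\section{Arithmetical complexity}

\subsection{Lower bound on multiplications}

For a submodule $V'\subset V$ that is a sum of $L$ simple modules put $\mu(V')=2\dim V'-L$. The next two statements are classical \cite{wino,afw}. Their proof is recalled because it is reused.
\begin{quote}
{\bf Lemma 1:} Restrict the $g_i$ in (\ref{bil}) to $V'$, and project the $e_i$ to $V'$ along a complementary submodule. Let $B$ index any basis of $V'$ among the $e_i$. Then some $B'$ indexes a basis of $V'^*$ among the $g_i$, with $|B\cup B'|\ge\mu(V')$.
\end{quote}
{\em Proof:} Let $y_j$, $j\in B$, be the dual basis. A greedy choice gives $B_0\subset B$ with $|B_0|\le L$ such that the $y_j$, $j\in B_0$, generate the module $V'^*$. For $j\in B_0$ the form $y_j\circ z=\sum_i c_i(z)y_j(e_i)g_i$ involves no index in $B\setminus B_0$. Hence $B'$ can be chosen disjoint from $B\setminus B_0$, and $|B\cup B'|\ge2\dim V'-|B_0|$. \QED

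Taking $V'=V$ and comparing with Algorithm 1 we obtain:
\begin{quote}
{\bf Theorem 1:} The least number of multiplications of a nested algorithm is $M_0(N)=\mu(V)$.
\end{quote}
Thus $A_s(N)$ refers to nested algorithms with $M\le M_0(N)+s$.

\subsection{Additions of minimal algorithms}

\begin{quote}
{\bf Theorem 2:} The least number of additions of a nested algorithm with $M_0(N)$ multiplications satisfies (\ref{main}) for every $N\ge3$.
\end{quote}
So $M_{max}$, which in \cite{stas} bounds the multiplications of a fast algorithm, also governs the additions of a minimal one. The best possible choice of sizes follows.
\begin{quote}
{\bf Corollary 1:} $A_0(N)=N\lambda(N)^{1+o(1)}$. There are $c_1,c_2>0$ such that $A_0(N)\ge N(\log N)^{c_1\log\log\log N}$ for all large $N$, and $A_0(N)\le N(\log N)^{c_2\log\log\log N}$ for infinitely many $N$.
\end{quote}
{\em Proof:} By \cite[Theorem 1]{eps} there are $c',c''>0$ such that $\lambda(N)$ exceeds $(\log N)^{c'\log\log\log N}$ for all large $N$, and is below $(\log N)^{c''\log\log\log N}$ infinitely often. Use (\ref{main}) and $\varphi(\lambda)=\Omega(\lambda/\log\log\lambda)$. \QED

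\subsection{Additions when multiplications are to spare}\label{spare}

\begin{quote}
{\bf Theorem 3:} If $N\not\equiv2\pmod4$, then every nested algorithm with at most $M_0(N)+s$ multiplications has $\Omega(M_{max}^2/(s+1))$ additions.
\end{quote}
For prime $N$ this is $N^{2-o(1)}/(s+1)$. For the usual FFT sizes much more is true: almost $\sqrt N$ spare multiplications save at most a constant factor.
\begin{quote}
{\bf Theorem 4:} Fix $b\ge2$ and $0<\epsilon<1/2$. Let $N\not\equiv2\pmod4$ have no prime factor above $b$, and let $0\le s\le N^{1/2-\epsilon}$. Then for nested algorithms
\[
A_s(N)=\Theta(N^2\log N),
\]
with constants depending only on $b$ and $\epsilon$.
\end{quote}

The three lower bounds share one principle. A minor of $D$ is an integer of size at most $2^A$, so it suffices to show that some nonzero minors are highly divisible. For evaluation at $n$ integers the reason is familiar. The points fall into $p$ residue classes, so the exponent of $p$ in the Vandermonde determinant is $\Omega(n^2/p)$ for $p\le n/2$. In Theorem 4 the same divisibility is derived for an arbitrary algorithm. Its multiplications define points on a curve of degree $O(s+1)$, and the relevant components of this curve have $O(p+(s+1)^2)$ points modulo $p$.

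\section{Conclusion}

Among nested algorithms, Winograd's minimum cannot be reached by a fast algorithm on any infinite set of sizes. For powers of 2, even coming within $N^{1/2-\epsilon}$ of it takes asymptotically more additions than the definition formula.

The restrictions of section \ref{nest} matter. If scalings by arbitrary rationals were not counted as multiplications, step 2 of Algorithm 1 could use fast multipoint evaluation. Nesting is also essential to the method. Let $J$ be an $n\times n$ integer tridiagonal matrix with ones next to the diagonal and an irreducible characteristic polynomial, and let $\xi$ be transcendental. Then $(\xi-J)^{-1}$ is an irreducible polynomial product, yet elimination applies it with $2n-1$ consecutive multiplications and $2n-2$ additions. Whether the DFT has such a shortcut remains open. So does the order of $A_s(N)$ for $s$ between $\sqrt N$ and $N$.

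\appendix
\section{Proofs}

\subsection{The cost of Algorithm 1}

Let $q$ run over the prime powers exactly dividing $N$, and put $\omega=\lambda/\varphi(\lambda)$. We have $q\le4\lambda(q)$ and $\lambda(q)\mid\lambda$. A given value of $\lambda(q)$ comes from at most one odd prime, one higher odd prime power, and one power of 2 among these $q$. The sum of the divisors of $\lambda$ is at most $\omega\lambda$, so $\sum q\le12\omega\lambda$.

\emph{Step 5.} Up to permutations $F=\bigotimes(\zeta_q^{uv})$, with primitive $q$-th roots of unity $\zeta_q$. Define $\ell_0$ and $\ell_1$ as tensor products. For $q=p^a$ the factor of $\ell_1$ is the constant coefficient in the power basis, which gives a matrix with entries $0,\pm1$. The factor of $\ell_0$ is
\[
y\mapsto\frac pq\Tr(\eta y),\qquad \eta=\sum_{i=1}^a\zeta_q^{q/p^i}.
\]
The element $\eta$ generates a normal basis. Indeed, for a character of conductor $p^j$ exactly one summand has a nonzero Gauss sum, the one with $i=\max(j,1)$. Since $(p/q)\Tr\zeta_q^u=p\,[q\mid u]-[(q/p)\mid u]$, the factor of $F_0$ is $p$ times a zero-one matrix minus another one. Each factor thus costs $O(q^2)$ additions, and the step costs $O(N\sum q)$.

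\emph{Step 1.} First the sums of $x$ over the fibres of all cyclic quotients are needed. Suppose $U=U'\times C$ with $C$ cyclic, and these sums are known for $U'$ on each of the $|C|$ slices. The image of $U'$ in a cyclic quotient $Q$ of $U$ is a cyclic quotient of $U'$, so the sums for $Q$ cost at most $|C||Q|$ further additions. Also $\sum_Q|Q|\le\omega\sum_Q\varphi(|Q|)=\omega|U|$. By induction over cyclic factors, all orbits together cost $O(N\omega\sum q)$.

For $m=|Q|>1$, the polynomial $\Phi_m$ is a product of factors $(1-Z^e)^{\pm1}$ with distinct $e\mid m$. Each factor is applied to a power series of length $m$ with at most $m$ additions. Hence reduction modulo $\Phi_m$ costs $m^{1+o(1)}=O(\varphi(m)^2)$.

\emph{Steps 2 and 4.} For a block of dimension $n$, Horner's rule with integer multiples formed by doubling costs $O(n^2\log 2n)$. Transposing the first two steps adds only $O(N)$ to their cost.

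The block dimensions sum to less than $N$, and $\omega^3=O(\log2M_{max})$. The total is $O(NM_{max}\log 2M_{max})$. This proves the upper bounds in Theorems 2 and 4. \QED

\subsection{From divisibility to additions}

Let $G_1,G_2$ be two systems of coordinates on a rational vector space. Extend scalars to $\Q_p$. Write $v$ for the $p$-adic valuation, $v_j(x)$ for the least valuation of a coordinate of $G_jx$, and $\psi=v_2-v_1$.

By the Smith normal form every subspace $Y$ has a basis orthogonal for both $v_1$ and $v_2$. Call the values of $\psi$ on this basis the \emph{exponents} of $Y$. The number of exponents $\ge u$ is the largest dimension of a subspace of $Y$ on whose nonzero vectors $\psi\ge u$, and likewise for $\le u$. Consequently the sum of the absolute values of the exponents does not increase on passing to a subspace. Denote this sum for the whole space by $\nu_p$.
\begin{quote}
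{\bf Lemma 2:} For any two systems of coordinates on $V$ chosen among the $g_i$,
\begin{equation}\label{det}
\sum_p\nu_p\log p=O(A).
\end{equation}
\end{quote}
{\em Proof:} Parametrize $V$ by omitting one sample of each orbit. Then $G_1,G_2$ are integer matrices computed with at most $A+N$ additions. An addition at most doubles the greatest minor of the forms computed so far \cite{morg}, so $1\le|\det G_j|\le2^{A+N}$.

By Cramer's rule all minors of $G_2G_1^{-1}$ become integers on multiplication by $\det G_1$. So the negative exponents sum to at least $-v(\det G_1)$. All exponents sum to $v(\det G_2)-v(\det G_1)$. Hence $\nu_p\le v(\det G_1\det G_2)$. \QED

The next lemma is a $p$-adic counterpart of the decay of singular values for matrices of low displacement rank \cite{bt}.
\begin{quote}
{\bf Lemma 3:} Let $\dim Y=y$, and let $Y'\subset Y$ have codimension at most $\rho$, where $\rho\ge1$. Let $\phi_0,\phi_1:Y'\to Y$ be injective linear maps with $\psi(\phi_1x)\ge\psi(\phi_0x)+1$ for $x\neq0$. Then $\nu_p\ge y^2/(4\rho)-y/2$.
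\end{quote}
{\em Proof:} If $\psi\ge u$ on a subspace of $Y$, then $\psi\ge u+1$ on its image under $\phi_1\phi_0^{-1}$, whose dimension is smaller by at most $\rho$. So each integer occurs at most $\rho$ times as an exponent of $Y$. At least $y-(2u-1)\rho$ exponents therefore have absolute value at least $u$. Sum this over $1\le u\le y/(2\rho)$. \QED

\begin{quote}
{\bf Lemma 4:} Let forms $g_i$ span the dual of a rational space. Let $\phi$ be a linear map from a subspace of codimension at most $\rho$ into the space, $\rho\ge1$, with $g_i(\phi x)=t_ig_i(x)$ for all $i$, where $t_i\in\Q$. Let $T$ be the set of $i$ with $t_i$ in a given 2-adic disc. Suppose the $g_i$ with $i\in T$ have rank $y$, and the other $g_i$ span the dual. Then two systems of coordinates among the $g_i$ have $\nu_2\ge y^2/(4\rho)-y/2$.
\end{quote}
{\em Proof:} After an affine change of $\phi$ and the $t_i$ we have $v(t_i)\ge1$ on $T$ and $v(t_i)\le0$ elsewhere. Choose $G_1$ outside $T$, and $G_2$ containing $y$ forms from $T$. Let $Y$ be the kernel of the other forms of $G_2$. The map $\phi$ is injective and, where defined, maps $Y$ into $Y$. There it raises $v_2$ by at least 1 and does not raise $v_1$. Apply Lemma 3 with $\phi_1=\phi$ and $\phi_0$ the identity. \QED

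\subsection{The lower bound in Theorem 2}

Let $M=\mu(V)$. By Lemma 1 no term of (\ref{bil}) vanishes. Call the sum of all blocks of one isomorphism type a \emph{component}.

\emph{The algorithm splits over components.} Any $e_i$ belongs to a basis $B$ as in Lemma 1. Suppose a dual vector $y_j$ did not lie in a single component of $V^*$. It would generate a module of length at least 2. Starting the greedy choice with it would give $|B_0|<L$, and so $M>\mu(V)$. Thus the dual basis is adapted to the components, and then so is the basis itself. Each $e_i$ therefore lies in one component, and by transposition so does each $g_i$.

The terms with both $e_i$ and $g_i$ in a given component compute the product on it. These sets of terms are disjoint, so by Lemma 1 each has the minimal size.

\emph{One component.} Let it be $K^k$, where $K$ is a field of degree $n\ge2$. It has $k(2n-1)$ terms, none with $c_i$ zero on $K$. Write $c_i(z)=\Tr(z/\beta_i)$ for $z\in K$. Let $G$ have rows $g_i$, let $E'$ have columns $e_i$, and put
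\[
\beta=\operatorname{diag}(\beta_i),\qquad \Pi=E'\beta^{-1}G .
\]
By (\ref{bil}) the entrywise trace of $z\Pi$ is the matrix of multiplication by $z$, and this determines $\Pi$. In suitable coordinates $\Pi$ is thus the direct sum of $k$ copies of $(a_i^*a_j)$, where $(a_i)$ and $(a_i^*)$ are trace-dual bases of $K$. So $\Pi$ has rank $k$ over $K$.

The injective map $\beta^{-1}G$ sends $\ker\Pi$ into $\ker E'\otimes K$. Both spaces have dimension $kn-k$, so the map is onto. It follows that
\begin{equation}\label{gale}
\ell(\beta)\ker E'\subset\operatorname{im}G\quad\text{for every $\Q$-linear }\ell:K\to\Q .
\end{equation}
Choose $\ell$ with all $\ell(\beta_i)\ne0$. Choose $\ell'$ so that two of the numbers $t_i=\ell'(\beta_i)/\ell(\beta_i)$ are equal only if the corresponding $c_i$ are proportional. The space $\ell(\beta)\ker E'$ has codimension $k$ in $\operatorname{im}G$, and by (\ref{gale}) the matrix $\operatorname{diag}(t_i)$ maps it into $\operatorname{im}G$. This provides the map $\phi$ of Lemma 4, with $\rho=k$.

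For $x\ne0$ the map $z\mapsto zx$ is injective, so the $c_i$ with $g_i(x)\ne0$ span $K^*$. These indices therefore carry at least $n$ distinct values $t_i$. In the same way, a nonzero vector in $\operatorname{im}E'^T$ has at least $n$ nonzero entries. The transpose of (\ref{gale}) reads $\ell(\beta)\ker G^T\subset\operatorname{im}E'^T$, so any $n-1$ of the $g_i$ are independent.

Start with a 2-adic disc containing all $t_i$. Pass repeatedly to the half containing more distinct values, until fewer than $n$ remain. At least $n/2$ then remain. By the preceding paragraph Lemma 4 applies with $n/2\le y\le kn$, and gives
\[
\nu_2\ge\frac{n^2}{16k}-\frac{kn}2 .
\]

\emph{Summation.} Put $n=M_{max}$; the case $n=1$ follows from $A\ge N-1$. The group $U_N$ has a cyclic direct factor of order $\lambda$. So the number of its characters of order $\lambda$ is
\[
w\ge\varphi(N)\varphi(\lambda)/\lambda=\Omega(N/(\log\log N)^2).
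\]
They give $w/n$ components with fields of degree $n$, whose multiplicities satisfy $\sum k\le N/n$. By the Cauchy--Schwarz inequality, $\sum1/k\ge w^2/(nN)$.

Combine the systems of coordinates found above, taking $G_1=G_2$ on the other components. The algorithm splits, so the values of $\nu_2$ add up to at least $nw^2/(16N)-N/2$. Lemma 2 and $A\ge N-1$ finish the proof. \QED

\subsection{One block, and the proof of Theorem 3}

From now on $N\not\equiv2\pmod4$, $M\le M_0(N)+s$, and $K$ is the cyclotomic field of order $\lambda$, of degree $n=M_{max}$.
\begin{quote}
{\bf Lemma 5:} There is an identity
\begin{equation}\label{one}
zx=\sum_{i\in P}c_i(z)g_i(x)e_i\quad(z,x\in K),\qquad|P|\le2n-1+s,
\end{equation}
such that (\ref{det}) holds for any two systems of coordinates on $K$ among the $g_i$. If the prime factors of $N$ are bounded, one of the two may instead be the coordinates in the power basis of $K$.
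\end{quote}
{\em Proof:} Modulo each prime power other than 2 there is a primitive character of maximal order. Their product is a character $\chi$ of conductor $N$ and order $\lambda$. Its block $V_1$ occurs once in $V$. The map $\pi(x)=\sum_{a\in U_N}x(a)\chi(a)$ identifies $V_1$ with $K$, and its kernel in $V$ is the sum $V'$ of the other blocks.

Take $B,B'$ from Lemma 1 for $V'$. The common kernel of the $g_i$, $i\in B'$, is a complement of $V'$, so $\pi$ identifies it with $K$. In (\ref{bil}) restrict $x$ to this kernel, and $z$ to the factor $K$ of $\mathcal I$. Then $zx\in V_1$. Project onto $V_1$ along the $e_i$, $i\in B$. The terms in $B\cup B'$ disappear, leaving at most $\mu(V)+s-\mu(V')=2n-1+s$.

Complete both systems of coordinates by the $g_i$, $i\in B'$, apply Lemma 2, and pass to the subspace. For bounded prime factors the coordinates of $\pi$ cost $O(N)$ additions, by the reduction used in step 1 of Algorithm 1. So the proof of Lemma 2 covers them too. \QED

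As before, a nonzero $x$ has $g_i(x)\ne0$ for at least $n$ indices. This implies:
\begin{quote}
$(*)$ At most $\rho+s$ of the $g_i$ vanish on a nonzero subspace of codimension $\rho$.
\end{quote}
Indeed, a nonzero vector of the subspace is killed by $n-\rho-1$ further forms. The same holds for the $e_i$, regarded as forms on $K^*$.

Fix $2\le m\le n$ and put $r=m-1+s$. Choose a set $S$ of $n-m$ indices with independent $c_i$. Their common kernel $Z$ has dimension $m$. Let $J$ be the set of $i$ with $c_i|_Z\neq0$, and choose $z_0\in Z$ with $c_i(z_0)\ne0$ for all $i\in J$. Put $W=Z/z_0$, $t_i(w)=c_i(z_0w)/c_i(z_0)$ and $e_i'=c_i(z_0)e_i/z_0$. Then $1\in W$, $t_i(1)=1$, and
\begin{equation}\label{short}
wx=\sum_{i\in J}t_i(w)g_i(x)e_i'\quad(w\in W,\ x\in K),\qquad n\le|J|\le n+r .
\end{equation}

\noindent{\em Proof of Theorem 3:} Take $m=2$, so $r=s+1$. We may assume $r\le n/10$, since otherwise $A\ge N-1$ suffices. Let $W$ be spanned by $1,\alpha$, and write $t_i$ for $t_i(\alpha)$.

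By (\ref{short}) the vector $(g_i(\alpha x)-t_ig_i(x))_{i\in J}$ is a linear relation among the $e_i'$. It therefore vanishes for $x$ in a subspace of codimension at most $|J|-n$. Impose also $g_i(x)=g_i(\alpha x)=0$ at the indices outside $S\cup J$, of which there are at most $n+r-|J|$. The resulting space $X_1$ has codimension at most $2r$. By transposition, $e_i(y\circ\alpha)=t_ie_i(y)$ for all $i\in J$ on a subspace $Y_1\subset K^*$ of codimension at most $r$.

For $x\in X_1$ and $y\in Y_1$ expand $y(z\alpha x)$ in two ways:
\[
\sum_{i\in P}c_i(z)g_i(\alpha x)e_i(y)=\sum_{i\in P}c_i(z)g_i(x)e_i(y\circ\alpha).
\]
The terms outside $S$ agree. The $c_i$, $i\in S$, are independent, so the terms in $S$ agree too. If $i\in S$ and $e_i$ is nonzero on $Y_1$, this gives $t_i\in\Q$ with $g_i(\alpha x)=t_ig_i(x)$ on $X_1$. By $(*)$ at most $2r$ indices of $S$ remain. Impose $g_i(x)=g_i(\alpha x)=0$ for them, and put $t_i=0$ wherever it is still undefined. Now $g_i(\alpha x)=t_ig_i(x)$ for all $i\in P$ on a space $X_2$ of codimension at most $6r$.

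The forms with $t_i=t$ vanish on $(\alpha-t)X_2$, so by $(*)$ each value occurs at most $7r<n$ times. Halving discs as before gives a disc whose index set satisfies $n/2\le|T|<n$. The forms outside $T$ span $K^*$, and by $(*)$ those in $T$ have rank at least $n/2-s$. Lemma 4 gives $\nu_2\ge(n/2-s)^2/(24r)-n/2$. Apply Lemma 5. \QED

\subsection{The lower bound in Theorem 4}

Constants may now depend on $b$ and $\epsilon$, and $N$ is large. We have $n=\Theta(N)$, and $\lambda$ has no prime factor above $b$. Let $q_0$ be twice the product of the primes up to $b$. A prime $p\equiv1+q_0\pmod{q_0^2}$ has order $\lambda/\gcd(\lambda,q_0)$ modulo $\lambda$. So $K\otimes\Q_p$ is a product of at most $q_0$ unramified fields of equal degree.

Use (\ref{short}) with $m=20q_0(s+1)+1$. Then $r=\Theta(m)$, $s/r\le1/(20q_0)$ and $r^2=O(n^{1-2\epsilon})$. Let $G_1$ be the power basis coordinates. Let $G_2=(g_i)_{i\in I}$ be a system of coordinates with $I\subset J$. It will be shown that, for a constant $c>0$,
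\begin{equation}\label{goal}
\nu_p=\Omega(n^2/p)\quad\text{for all such primes with } r^2\le p\le cn.
\end{equation}
By Mertens' theorem for progressions, the sum of $(\log p)/p$ over these primes is $\Omega(\log N)$. The theorem then follows from Lemma 5.

\medskip\noindent\emph{Step 1: products grow slowly.} In the algebra $K\times\Q^J$ consider the subspaces
\[
\hat W=\{(w,(t_i(w))):w\in W\},\qquad \hat K=\{(x,(g_i(x))):x\in K\}.
\]
A product of subspaces means the span of the products. The space $\hat W$ contains 1. By (\ref{short}) an element of $\hat W\hat K$ is determined by its part in $\Q^J$, so $\dim\hat W\hat K\le n+r$. Let $\hat K_u\subset\hat K$ be the subspace of dimension $u$ on which $n-u$ chosen coordinates from $I$ vanish. These coordinates are independent on $\hat W\hat K$, so $\dim\hat W\hat K_u\le u+r$.

We use Petridis' proof of Pl\"unnecke's inequality \cite{pet}, in linear form as in \cite{lec}. Choose a nonzero subspace $X\subset\hat K_u$ minimizing $\kappa=\dim\hat WX/\dim X$. Then $\kappa\le1+r/u$. For a subspace $C$ and an element $a$ of the algebra, put $C'=C+\Q a$ and $X'=\{x\in X:ax\in CX\}$. Then
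\begin{align*}
\dim C'X-\dim CX&=\dim X-\dim X',\\
\dim C'\hat WX-\dim C\hat WX&\le\dim\hat WX-\dim\hat WX'\le\kappa(\dim X-\dim X').
\end{align*}
By induction $\dim C\hat WX\le\kappa\dim CX$ for all $C$. Hence $\dim\hat W^jX\le\kappa^j\dim X$.

Take first $u=jr\le n$, and project to $K$. This gives
\begin{equation}\label{grow}
\dim W^j\le(1+1/j)^j\,jr\le3jr .
\end{equation}
Next take $u=n$, and keep the corresponding $X$ from now on. Then $\dim\hat W^jX\le\dim X+2jr$ whenever $jr\le n$.

The space $X$ is large. Some $\dim X-1$ coordinates from $I$ cut out a line in $X$. The product of this line with $\hat W$ has dimension $m$ and meets $X$ only in the line. So $(\kappa-1)\dim X\ge m-1$, which gives $\dim X\ge n-ns/r$.

Regard $X$ as a subspace of $K$, and $W$ as the space of linear forms on $\mathbb P^{m-1}$. Each $t_i$ is then a rational point, and the inclusion $W\subset K$ is a point $\alpha$ over $K$. Let $f$ be a form of degree $j\le n/r$ over $\Q$. The bound on $\dim\hat W^jX$ shows that
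\begin{equation}\label{comm}
f(\alpha)x\in X,\qquad g_i(f(\alpha)x)=f(t_i)g_i(x)\quad(i\in J)
\end{equation}
for all $x$ in a subspace of codimension at most $2jr$ in $X$. The same holds after extending scalars to $\Q_p$.

\medskip\noindent\emph{Step 2: the points lie on a curve.} Let $\Sigma$ be the set of $i\in I$ such that every rational form of degree $12r$ vanishing at $\alpha$ vanishes at $t_i$. A general such form is nonzero at all $t_i$ with $i\in I\setminus\Sigma$. By (\ref{comm}) the corresponding $g_i$ vanish on a subspace of codimension at most $24r^2$ in $X$. They are independent, so
\[
|I\setminus\Sigma|\le ns/r+24r^2 .
\]

Let $h$ be the Hilbert function of the point set $\{t_i:i\in\Sigma\}$, and $\Delta h(j)=h(j)-h(j-1)$. By (\ref{grow}), $h(12r)\le36r^2$. Two facts on finite point sets in characteristic zero are needed.
\begin{itemize}
\item If $\Delta h(j)\le j$, then $\Delta h(j+1)\le\Delta h(j)$. This is Macaulay's bound, see \cite[section 2]{mig}.
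\item If $\Delta h(j)=\Delta h(j+1)=\delta$ with $1\le\delta\le j$, then the forms of degree at most $j$ vanishing on the set generate a $j$-regular ideal, which defines a scheme of dimension 1 and degree $\delta$. See \cite{bgm}, or \cite[Theorem 2.11, Proposition 2.14]{mig}. By regularity the scheme has at most $h(j)$ isolated points.
\end{itemize}
Some $j$ with $6r<j\le12r$ has $\Delta h(j)\le6r$. From there on $\Delta h$ does not increase. Within $6r$ further degrees we reach a $j$ with $\Delta h(j)=\Delta h(j+1)\le6r$ and $h(j)\le72r^2$. If the common value is zero, the set has $h(j)$ points. In either case all but at most $72r^2$ distinct points of the set lie on a curve $\mathcal C$ over $\Q$ of degree at most $6r$, possibly reducible or empty.

\medskip\noindent\emph{Step 3: a form vanishing modulo $p$.} Let $p$ be as in (\ref{goal}). Let $\Lambda$ be the lattice of elements of $W\otimes\Q_p$ that are integral in $K\otimes\Q_p$. Reduce points and curves modulo $p$ with respect to $\Lambda$. The space $\Lambda/p\Lambda$ embeds in the product of the residue fields. So for some factor $K'$ of $K\otimes\Q_p$ its image in the residue field has dimension $m'\ge m/q_0$ over $\F_p$. This defines a point $\bar\alpha$, and every $\F_p$-rational linear space through $\bar\alpha$ has projective dimension at least $m'-1$.

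The reduction of $\mathcal C$ is a curve of degree at most $6r$. Consider its $\F_p$-irreducible components through $\bar\alpha$. A curve of degree $\delta$ spans a space of projective dimension less than $2\delta$. So each of these components has degree at least $m'/2$, and there are $O(1)$ of them.

Each has $O(p)$ points over $\F_p$. If it is geometrically reducible, these points lie in the intersection of two conjugate curves, and there are $O(r^2)$ of them. Otherwise it has $O(r^2)$ singular points. By Castelnuovo's bound, valid in every characteristic \cite{rath}, an integral curve of degree $\delta$ spanning $\mathbb P^e$, $e\ge2$, has genus at most $\delta^2/(e-1)$. Here this is $O(r)$. By Weil's bound there are $p+O(r\sqrt p)$ smooth points. As $p\ge r^2$, the claim follows.

Together with the reductions of the points off $\mathcal C$, this makes $O(p)$ points. Through any $m'-1$ of them there is a hyperplane over $\F_p$ that misses $\bar\alpha$. So a product of $O(p/r)$ linear forms vanishes on them all, but not at $\bar\alpha$.

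The union of the remaining components is a curve of degree at most $6r$ missing $\bar\alpha$. Such a curve is the intersection of hypersurface cones of degree at most $6r$. Hence a form of at most this degree vanishes on it, but not at $\bar\alpha$. The form can be taken over $\F_p$, since the ideal of the curve is defined there.

Multiply these forms and lift the product to $\Lambda$. We obtain a form $f$ of degree $j\ge1$, with $jr=O(p)$, such that
\[
f(\alpha)\text{ is a unit in }K',\qquad v(f(t_i))\ge j\tau_i+1\quad(i\in\Sigma),
\]
where $\tau_i=\min_{w\in\Lambda}v(t_i(w))$. For small $c$ we have $jr\le n$.

\medskip\noindent\emph{Step 4: divisibility.} Averaging over $\Lambda/p\Lambda$ gives $w_0\in\Lambda$ with $v(t_i(w_0))=\tau_i$ on a subset $\Sigma'\subset\Sigma$ that omits at most $n/p$ indices. Put
\[
Y=\{x\in(X\otimes\Q_p)\cap K':\ g_i(x)=0\text{ for }i\in I\setminus\Sigma'\}.
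\]
Then
\[
\dim Y\ge\frac n{q_0}-\frac{2ns}r-24r^2-\frac np\ge\frac n{2q_0}.
\]
Let $Y'\subset Y$ be the subspace where (\ref{comm}) holds for both $f$ and $w_0^j$. Its codimension is at most $4jr=O(p)$. The maps $\phi_1x=f(\alpha)x$ and $\phi_0x=w_0^jx$ send $Y'$ into $Y$. The first is injective because $f(\alpha)$ is a unit in $K'$. The second is injective because $t_i(w_0)\ne0$ on $\Sigma'$.

On $K'$ the function $v_1$ is the valuation of the field, so $v_1(\phi_1x)=v_1(x)\le v_1(\phi_0x)$. By (\ref{comm}) and the choice of $f$ and $w_0$, we have $v_2(\phi_1x)\ge v_2(\phi_0x)+1$. Lemma 3 gives $\nu_p\ge\Omega(n^2/p)-n/2$, which is (\ref{goal}) when $c$ is small. \QED

\section{Few examples}

Counting blocks in Theorem 1 gives $M_0(N)=2N-k^2-3$ for $N=2^k$. Thus Theorem 4 covers all nested algorithms of these sizes with at most $2N+N^{1/2-\epsilon}$ multiplications. For an odd prime, $M_0(N)$ is $2N-3$ minus the number of divisors of $N-1$.

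The table shows three neighbouring sizes. Their minimal multiplication counts are similar, while the parameter $M_{max}$ that controls the additions differs by factors of thousands. The counts follow the convention of section \ref{nest}, which differs from the real-operation counts in \cite{stas}.
\begin{center}
\begin{tabular}{||r|c|r|r|r||}\hline\hline
$N$&factors&$M_0(N)$&$\lambda(N)$&$M_{max}$\\\hline
65520&$16\cdot9\cdot5\cdot7\cdot13$&108666&12&4\\
65536&$2^{16}$&130813&16384&8192\\
65537&prime&131054&65536&32768\\\hline\hline
\end{tabular}
\end{center}

\end{document}
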